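# Inference for longitudinal modified treatment policies under competing risks when treatment and censoring adapt to earlier patients

Claude

*Autonomous unpublished manuscript*

## Abstract

Díaz, Hoffman and Hejazi proved that a sequentially doubly robust estimator is efficient for the effect of a longitudinal modified treatment policy (LMTP) under competing risks. Their theorem requires independent, identically distributed (i.i.d.) patients and a product-rate condition on the nuisance estimators. We weaken both requirements. The treatment and censoring mechanisms may change from patient to patient in response to all earlier data, provided the post-intervention law stays fixed and positivity holds on average. They need not be known, converge, or admit consistent forecasts. In this setting cross-fitting can fail to be $\sqrt n$-consistent even with error-free nuisance fits. We construct an estimator that is sequentially doubly robust, $\sqrt n$-consistent and asymptotically normal after studentization, and that attains the efficiency bound when the data happen to be i.i.d. Under Hölder conditions, a variant retains normality and efficiency whenever the two smoothness indices sum to more than half the dimension. This threshold cannot be lowered even for i.i.d. data.

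## 1 Introduction

Studies of hospitalized patients often concern an event, such as kidney injury, that death can prevent from occurring. Díaz, Hoffman and Hejazi (2022), henceforth DHH, showed how to estimate the probability of such an event under a policy that modifies the natural value of treatment at each visit. Building on Luedtke et al. (2017), Rotnitzky et al. (2017) and Díaz et al. (2023), their Theorem 1 makes two claims for i.i.d. data. The estimator is consistent if a weight or a regression is estimated consistently at each visit. It is efficient if, with consistent fits, the visit-wise products of the two errors are $o_P(n^{-1/2})$. Díaz et al. (2026) have since enlarged the class of policies, again for i.i.d. data.

Clinical practice, however, responds to experience. DHH themselves recount that intubation guidance for COVID-19 changed after high mortality was reported among ventilated patients. The treatment of later patients then depends on the outcomes of earlier ones, through a rule that the analyst does not know.

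The closest work concerns adaptively collected data. Hadad et al. (2021), Bibaut et al. (2021) and, with several decision times, Syrgkanis and Zhan (2023) use known assignment probabilities. Li and Simchi-Levi (2026) and Wang et al. (2026) study experiments designed by the analyst. Kato et al. (2021) estimate the probabilities, but need them to converge. Deshpande et al. (2018, 2023) allow an unknown rule in linear models. We know of no earlier result giving $\sqrt n$-rate normal inference with non-parametric nuisance functions under an unknown rule that cannot be forecast, even for one visit.

We prove two such results. Theorem 1 extends the theorem of DHH to this setting, for arbitrary regression methods. Theorem 2 replaces the product-rate condition by $\alpha+\beta>p/2$, where $\alpha,\beta$ are Hölder indices and $p$ is the dimension. At the usual regression rates, the product-rate condition requires $\sqrt{\alpha\beta}>p/2$. For one visit and i.i.d. data, the lower threshold is known from Robins et al. (2009) and Liu et al. (2017). Our contribution is that it survives unknown adaptation.

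Both estimators use weights fixed before a block of patients is observed. We measure afterwards the imbalance these weights produced, and cancel it in later blocks. This is a non-parametric, longitudinal development of the decorrelation idea of Deshpande et al. (2018). A similar telescoping argument underlies adaptive conformal inference (Gibbs and Candès, 2021). We obtain normality by stopping at a preset level of accumulated variance, as in Lai and Siegmund (1983).

## 2 Defining LMTP effects when practice changes

Visits are indexed by $t=1,\dots,\tau$, with $\tau$ fixed. Let $R_t$ indicate that a patient is under follow-up and free of both events at visit $t$, with $R_1=1$. If $R_t=1$, we record covariates $L_t$, a treatment $A_t$, and an indicator $C_t$ of not being lost to follow-up in the next period. Write $H_t=(L_1,A_1,\dots,L_t)$ and $V_t=(H_t,A_t)$.

For $t<\tau$, let $Z_{t+1}$ indicate that the competing event ends follow-up in that period. Let $Z_{\tau+1}$ indicate that the event of interest does not occur in the last period, and put $R_{\tau+1}=0$. We set $C_t=0$ when $R_t=0$, and $R_{t+1}=Z_{t+1}=0$ when $C_t=0$.

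The policy is a known function $\mathsf d$, and $V_t^{\mathsf d}=(H_t,\mathsf d(A_t,H_t,\varepsilon_t))$. The independent randomizer $\varepsilon_t$ has a known law and is integrated out whenever we write $f(V_t^{\mathsf d})$.

The records $X_1,\dots,X_n$ are adapted to a filtration $(\mathcal F_i)$, which may contain information hidden from the analyst. Let $P_i$ be the conditional law of $X_i$ given $\mathcal F_{i-1}$. All laws may depend on $n$. The constant $M\ge2$ below is fixed and known, and $\lesssim$ denotes inequality up to a constant free of $n$.

**Assumption 1 (Stable post-intervention law).** Under $P_i$, the following have non-random versions that do not depend on $i$:

- (a) the law of $L_1$;
- (b) the law of $(Z_{t+1},R_{t+1},L_{t+1})$ given $C_t=1$ and $V_t$;
- (c) the law of $\mathsf d(A_t,H_t,\varepsilon_t)$ given $R_t=1$ and $H_t$.

All patients therefore share the quantities
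$$
q_t(v)=E\{Z_{t+1}+R_{t+1}q_{t+1}(V_{t+1}^{\mathsf d})\mid C_t=1,V_t=v\},\qquad \theta=E\,q_1(V_1^{\mathsf d}).
$$
If the identification assumptions of DHH hold given $\mathcal F_{i-1}$, their Proposition 1 shows that $\theta$ is the counterfactual probability of avoiding the event of interest.

**Example 1 (Changing censoring).** Assumption 1 does not restrict censoring. For any LMTP with a stable treatment mechanism, discharge decisions may react to the experience of earlier patients.

**Example 2 (Static, dynamic and stochastic regimes).** If $\mathsf d$ ignores the natural value of treatment, part (c) is automatic. Treatment and censoring may then both change.

**Example 3 (Intubation).** In the application of DHH, the function $\mathsf d$ replaces invasive ventilation by non-invasive oxygen on histories with no previous ventilation. Ventilated patients receive weight zero and may be declared censored. Part (c) then asks only that the conditional probability of receiving no oxygen be stable. The choice between invasive and non-invasive support may change.

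### 2.1 Pooled laws and positivity

Call a set $\mathcal I$ of at least $n/\log^6n$ consecutive patients a *run*. Its *pooled law* is $\bar P_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}P_i$. Mixing preserves common conditional laws, so $\bar P_{\mathcal I}$ has those of Assumption 1.

Under $\bar P_{\mathcal I}$, let $\mu_{t,\mathcal I}$ be the sub-probability law of $V_t$ on $\{C_t=1\}$. Let $\nu_{t,\mathcal I}$ be that of $V_t^{\mathsf d}$ on $\{R_t=1\}$. The ratio $d\nu_{t,\mathcal I}/d\mu_{t,\mathcal I}$ is the weight of DHH, computed at the pooled law.

**Assumption 2 (Positivity on average).** Almost surely, $\nu_{t,\mathcal I}\le M\mu_{t,\mathcal I}$ and $\mu_{t,\mathcal I}\le M\mu_{t,\mathcal I'}$ for all $t$ and all runs $\mathcal I,\mathcal I'$.

**Assumption 3 (Non-degeneracy).** $\operatorname{Var}[E\{q_1(V_1^{\mathsf d})\mid L_1\}]\ge1/M$.

For i.i.d. data, Assumption 2 is the bounded-weight condition of DHH. In general it constrains only averages, so decisions for individual patients may be deterministic. Assumption 3 serves only to bound variances from below.

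## 3 Efficient estimation via predictable balancing weights

For a number $\lambda$ and bounded functions $W=(W_t)$ and $q'=(q'_t)$, define
$$
r_t(q')=C_t\{Z_{t+1}+R_{t+1}q'_{t+1}(V_{t+1}^{\mathsf d})-q_t'(V_t)\},
$$
$$
D(\lambda,W,q')=\lambda q_1'(V_1^{\mathsf d})+\sum_{t=1}^\tau W_t(V_t)\,r_t(q').
$$
Whatever the weights, Assumption 1 gives
$$
P_iD(\lambda,W,q)=\lambda\theta. \tag{1}
$$

We divide the patients into consecutive blocks, beginning with a pilot block $0$. Block $b$ has size $m_b$, empirical law $\mathbb P_b$ and pooled law $\bar P_b$. Put
$$
w_t=\frac{d\nu_{t,0}}{d\mu_{t,0}},\qquad \Omega_t=\prod_{s\le t}w_s,\qquad \Gamma_{t,b}=\frac{d\mu_{t,b}}{d\mu_{t,0}}.
$$
Thus $\Gamma_{t,b}$ describes how practice in block $b$ differed from the pilot. For functions of $V_t$, let $\|\cdot\|$ be the $L_2(\mu_{t,0})$ norm. For i.i.d. data, $\Gamma_{t,b}=1$, and $\varphi=D(1,\Omega,q)-\theta$ is the efficient influence function found by DHH.

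Choose integers $B\to\infty$ with $B\le\log n$. Let
$$
B^+=B+\lceil\sqrt B\rceil,\qquad m=\lfloor n/(B^++4)\rfloor,\qquad J=\lceil\log^2n\rceil .
$$
The procedure has five steps. The weights $W_b=(W_{t,b})$ are specified immediately afterwards.

**Step 1.** From the first $m$ patients (block $0$), obtain fits $\hat w_t,\hat q_t$ bounded by a constant, for instance by the regressions of DHH. Let $\hat\Omega_t=\prod_{s\le t}\hat w_s$.

**Step 2.** From the next $m$ patients (block $*$), compute $\tilde\theta=\mathbb P_*\hat q_1(V_1^{\mathsf d})$ and $\tilde\sigma^2=\mathbb P_*\{D(1,\hat\Omega,\hat q)-\tilde\theta\}^2$.

**Step 3.** Take blocks $b=1,2,\dots$ of size $m$. Set $\lambda_b=1$ for $b\le B$ and $\lambda_b=B^{1/3}$ afterwards. Stop at the first $T$ for which
$$
\sum_{b=1}^T\mathbb P_b\{D(\lambda_b,W_b,\hat q)-\lambda_b\tilde\theta\}^2\ge B\tilde\sigma^2, \tag{2}
$$
or at $T=B^+$ if this has not happened.

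**Step 4.** Take closing blocks $T+j$, $j=1,\dots,J$, of sizes $\lfloor m/j^2\rfloor$, with $\lambda_{T+j}=0$.

**Step 5.** With sums over $b=1,\dots,T+J$ and $\Lambda=\sum_b\lambda_b$, report
$$
\hat\theta=\frac1\Lambda\sum_b\mathbb P_bD(\lambda_b,W_b,\hat q),\qquad \hat s=\frac{\tilde\sigma\sqrt{B/m}}{\Lambda}.
$$

At most $n$ patients are used, and every block is a run for large $n$. The procedure can be applied retrospectively to ordered records.

To form the weights, estimate $\Gamma_{t,b}$ *after* block $b$ by some $\hat\Gamma_{t,b}$ with values in $[1/M,M]$. One may, for example, classify retained patients as belonging to block $b$ or to the pilot. Starting from $\Delta_{t,0}=0$, set
$$
K_{t,b}=\lambda_b+\frac{\Delta_{t,b-1}}M,\qquad W_{t,b}=K_{t,b}\hat\Omega_t,\qquad \Delta_{t,b}=\Delta_{t,b-1}+\lambda_b-K_{t,b}\hat\Gamma_{t,b}. \tag{3}
$$
The function $\Delta_{t,b}$ is the estimated shortfall in cumulative weight at each history. Each block removes a fraction of the existing shortfall, whatever practice turns out to be. The closing blocks add no new shortfall and drive it to zero.

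As in DHH, we measure the error of $\hat q_t$ against the regression of its own pseudo-outcome,
$$
q_t^\dagger(v)=E_{\bar P_0}\Big[Z_{t+1}+R_{t+1}\hat q_{t+1}(V_{t+1}^{\mathsf d})+\sum_{s>t}\Big(\prod_{k=t+1}^s\hat w_k\Big)r_s(\hat q)\ \Big|\ C_t=1,V_t=v\Big],
$$
with the fits held fixed. Let $\bar\lambda_b=\lambda_b$ for $b\le T$ and $\bar\lambda_{T+j}=\rho^j\lambda_T$, where $\rho=1-M^{-2}$. Define $e_0^\Gamma=0$ and
$$
e_t^w=\|\hat w_t-w_t\|,\qquad e_t^q=\|\hat q_t-q_t^\dagger\|,\qquad e_t^\Gamma=\frac1\Lambda\sum_b\bar\lambda_b\|\hat\Gamma_{t,b}-\Gamma_{t,b}\|,
$$
$$
\mathrm{Rem}=\sum_{t=1}^\tau(e_t^w+e_{t-1}^\Gamma+e_t^\Gamma)\,e_t^q .
$$

**Theorem 1 (Consistency and weak convergence under unknown adaptation).** Let Assumptions 1 and 2 hold.

(i) Suppose that for each $t$, either $e_t^q=o_P(1)$ or $e_t^w+e_{t-1}^\Gamma+e_t^\Gamma=o_P(1)$. Then $\hat\theta=\theta+o_P(1)$.

(ii) Suppose that Assumption 3 holds, $\max_te_t^q=o_P(1)$ and $\mathrm{Rem}=o_P(n^{-1/2})$. Then
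$$
(\hat\theta-\theta)/\hat s\rightsquigarrow N(0,1),\qquad \hat s=O_P(n^{-1/2}). \tag{4}
$$

(iii) Suppose in addition to (ii) that all $P_i$ equal one non-random $P$, and $\max_t(e_t^w+e_t^\Gamma)=o_P(1)$. Then, with $\sigma^2=P\varphi^2$ the efficiency bound,
$$
\hat\theta-\theta=\frac1n\sum_{i=1}^n\varphi(X_i)+o_P(n^{-1/2}),\qquad n\hat s^2/\sigma^2\to_P1. \tag{5}
$$

For i.i.d. data and $\hat\Gamma=1$, we have $e_t^\Gamma=0$, and $\mathrm{Rem}$ is the sum of products in the theorem of DHH. The smaller training sample costs nothing asymptotically. If that sum is $o_P(m^{-1/2})$ for $m$ training observations, it is $o_P(n^{-1/2})$ when $B$ grows slowly enough.

In general, the theorem asks only that block averages be estimable in hindsight. No individual $P_i$ is estimated. If the drift is learned as fast as the weights, in the sense that $e_{t-1}^\Gamma+e_t^\Gamma=O_P(e_t^w)$, the rate condition is again that of DHH.

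### 3.1 Estimation beyond the product-rate condition

Suppose that $\mu_{t,\mathcal I}$ and $\nu_{t,\mathcal I}$ live on a known finite disjoint union $\mathcal V_t$ of unit cubes of dimension at most $p$. Discrete variables label the cubes. Dropping the last visit maps each cube of $\mathcal V_t$ onto a cube of $\mathcal V_{t-1}$ by coordinate projection. Let $\|\cdot\|_{C^s}$ be the usual Hölder norm of order $s$, maximized over cubes.

**Assumption 4 (Smoothness).** For some fixed $\alpha,\beta>0$, $\|q_t\|_{C^\alpha}\le M$. Almost surely, for every run, $\mu_{t,\mathcal I}$ and $\nu_{t,\mathcal I}$ have densities $y_{t,\mathcal I}\ge1/M$ and $z_{t,\mathcal I}$ whose $C^\beta$ norms are at most $M$.

The densities may move arbitrarily within this class. Assumption 4 implies Assumption 2 with constant $M^2$.

Partition each $\mathcal V_t$ into cells of side $h\asymp(\log^9n/n)^{1/p}$. Let $\mathcal S_t$ be the piecewise polynomials of degree at most $\lceil p/2\rceil$. For a signed measure $\mu$, let $\Pi\mu\in\mathcal S_t$ satisfy $\int f\,\Pi\mu=\int f\,d\mu$ for all $f\in\mathcal S_t$. On functions, $\Pi$ is the Lebesgue projection.

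We make three changes to the procedure. First, Step 1 uses histograms with cells of side of order $1/\log n$. The fit $\hat q_t$ averages $Z_{t+1}+R_{t+1}\hat q_{t+1}(V_{t+1}^{\mathsf d})$ over retained patients in a cell. The fit $\hat w_t$ is the ratio of cell frequencies, truncated at $M^2$.

Second, replace (3) by $W_{0,b}=\lambda_b$ and, for $t\ge1$, by $W_{t,1}=0$ and
$$
W_{t,b+1}=W_{t,b}-\kappa\,\Pi\,\mathbb P_b\Psi_{t,b},\qquad
\Psi_{t,b}=C_tW_{t,b}(V_t)\delta_{V_t}-R_tW_{t-1,b}(V_{t-1})\delta_{V_t^{\mathsf d}}. \tag{6}
$$
Here $\kappa=1/(2M)$ and $\delta_v$ is a point mass. This is a gradient step for the recursive Riesz loss of Chernozhukov et al. (2022).

Third, Step 5 reports the weighting estimator $\hat\theta=\Lambda^{-1}\sum_b\mathbb P_bD(\lambda_b,W_b,0)$, with the same $\hat s$. None of these choices uses $\alpha$ or $\beta$.

**Theorem 2 (Weak convergence under minimal smoothness).** Let Assumptions 1, 3 and 4 hold with $\alpha+\beta>p/2$. Then this estimator satisfies (4). If all $P_i$ equal one non-random $P$, it also satisfies (5).

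Three restrictions in these theorems are unavoidable.

**Proposition 1 (Limits to further improvement).** Let $M$ be sufficiently large.

(i) If $\alpha+\beta<p/2$, no estimator is uniformly $\sqrt n$-consistent under Assumptions 1, 3 and 4, even for $\tau=1$ and i.i.d. data.

(ii) Without Assumption 1(c), consistent estimation can be impossible, even if Assumption 2 holds and every $P_i$ has the same value of $\theta$.

(iii) No procedure satisfies both (4) under all mechanisms allowed in Theorem 2, and (5) under all non-random drifts among them, with $\varphi$ and $\sigma^2$ computed at the pooled law of the whole sample.

Part (i) is the lower bound of Robins et al. (2009), which we verify for our model. Part (iii) uses the familiar two-batch phenomenon described by Zhang et al. (2020).

## 4 Illustrative example

One might hope that the estimator of DHH remains valid when its weights estimate those of the pooled law. A single change of practice shows otherwise.

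Take $\tau=1$ and no treatment. Let $L$ be uniform on $[0,1]^p$, and let the outcome $Z$ of a retained patient be Bernoulli with mean $q(l)=(1+2l_1)/4$. Fix $0<\beta<p/2$, let $n$ be even, and use cells $Q$ of side $h=1/\lceil n^{1/(4p)}\rceil$. Let $\psi_Q$ be rescaled copies of a non-zero smooth bump with values in $[0,1]$, supported inside the cells.

Patients in the first half are retained with probability $1/2$. Define
$$
S_Q=\sum_{i\le n/2}C_i\psi_Q(L_i)\{Z_i-q(L_i)\},\qquad w=2+h^\beta\sum_Q\operatorname{sign}(S_Q)\psi_Q,
$$
with $\operatorname{sign}(0)=1$. Patients in the second half are retained with probability $2/w-1/2$. The pooled law of the whole sample then has weight $w$. For large $n$ and $M$, Assumptions 1–4 hold with any $\alpha$, so Theorem 2 applies.

**Proposition 2 (Failure of cross-fitting).** With a fixed number of random folds, there are learners that return exactly $q$ and $w$ on every training sample with probability tending to one. The resulting cross-fitted estimator of DHH satisfies $\sqrt n(\hat\theta_{\rm cf}-\theta)\to_P\infty$.

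The training folds contain later censoring decisions, which reveal the residuals of earlier patients in the validation fold.

## 5 Discussion

Unknown adaptation of treatment and censoring leaves the $\sqrt n$ rate, sequential double robustness and the Hölder threshold intact. Protecting against it costs no asymptotic efficiency when the data are i.i.d.

Several limitations remain. Decisions for a patient may depend on earlier records, but our model does not cover feedback in both directions between patients whose stays overlap. Theorem 2 assumes smooth densities, which Liu et al. (2017) avoid for one visit and i.i.d. data. We do not know whether that assumption can be removed under adaptation. Finally, the results are asymptotic, and the choice of block sizes in finite samples needs study.

## Appendix A Auxiliary results

We use the following standard facts. The first three concern martingales with total conditional variance $\mathsf V$.

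- **Lenglart's inequality.** If $\mathsf V=O_P(a_n^2)$, the martingale is $O_P(a_n)$, and likewise for $o_P$.
- **Martingale central limit theorem.** If the increments are bounded by constants tending to zero and $\mathsf V\to_P1$, the limit is $N(0,1)$ (Hall and Heyde, 1980, Corollary 3.1).
- **Freedman's (1975) inequality.** If the increments are bounded by $a$ and $\mathsf V\le v$, the probability of exceeding $x$ in absolute value is at most $2\exp\{-x^2/(2v+2ax)\}$.
- **Chaining.** Let $G$ be a centered process on a bounded metric space with metric $\varrho$ and covering numbers $\mathcal N(x)$. Suppose its increments are bounded by $a\varrho$ and are sub-Gaussian with parameter $a\varrho/\sqrt k$. Then, for $x_0>0$,
$$
E\sup_{y,y'}|G(y)-G(y')|\lesssim a\Big\{x_0+k^{-1/2}\int_{x_0}^\infty\sqrt{\log\mathcal N(x)}\,dx\Big\}
$$
(Wainwright, 2019, Theorem 5.22).
- **Entropy.** A $C^\beta$ ball in dimension at most $p$ has $\log\mathcal N(x)\lesssim x^{-p/\beta}$ in supremum norm (van der Vaart and Wellner, 1996, Theorem 2.7.1).

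The next lemma is a form of the known sequentially doubly robust expansion. Put $\mathrm{Rem}_0=\sum_te_t^we_t^q$.

**Lemma 1.** Under Assumptions 1 and 2,
$$
|\bar P_0D(1,\hat\Omega,\hat q)-\theta|+\max_t\int|q_t^\dagger-q_t|\,d\mu_{t,0}\lesssim\mathrm{Rem}_0 .
$$

*Proof.* Set $q_0^\dagger=\bar P_0D(1,\hat\Omega,\hat q)$ and $q_0=\theta$. Let $E_{t-1}$ be expectation under $\bar P_0$ given $C_{t-1}=1$ and $V_{t-1}$, unconditional when $t=1$. By definition,
$$
q_{t-1}^\dagger=E_{t-1}\{Z_t+R_t\hat q_t(V_t^{\mathsf d})+C_t\hat w_t(q_t^\dagger-\hat q_t)\}.
$$
Also $E_{t-1}\{R_tf(V_t^{\mathsf d})\}=E_{t-1}\{C_tw_tf(V_t)\}$ for bounded $f$. Hence
$$
q_{t-1}^\dagger-q_{t-1}=E_{t-1}\big[C_t\{(\hat w_t-w_t)(q_t^\dagger-\hat q_t)+w_t(q_t^\dagger-q_t)\}\big].
$$
Integrate absolute values, apply Cauchy–Schwarz and $w_t\le M$, and iterate from $q_\tau^\dagger=q_\tau$. ∎

Assumption 1 gives $\nu_{t,b}=\Gamma_{t-1,b}\nu_{t,0}$, with $\Gamma_{0,b}=1$. Thus $\mu_{t,b}+\nu_{t,b}\lesssim\mu_{t,0}$. If $|\lambda|$ and all $\|W_t\|_\infty$ are at most $a$, it follows that
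$$
\bar P_b\{D(\lambda,W,\hat q)-D(\lambda,W,q)\}^2\lesssim a^2\max_t\|\hat q_t-q_t\|^2. \tag{7}
$$

## Appendix B The leading martingale

Let $\xi_b=D(\lambda_b,W_b,q)-\lambda_b\theta$ and $S=\sum_b\mathbb P_b\xi_b$. The size of a block and its $\lambda_b$ are determined before it begins. If $W_b$ is too, (1) makes $S$ a martingale over patients.

**Lemma 2.** Let Assumptions 1–3 hold, with $\max_t\|\hat q_t-q_t\|=o_P(1)$. Suppose $W_b$ is determined before block $b$ and $\|W_{t,b}\|_\infty\lesssim\bar\lambda_b$, where $\bar\lambda_b$ is defined with any fixed $\rho\in(0,1)$.

(a) With probability tending to one, $\tilde\sigma\asymp1$, $\Lambda\asymp B$ and $\sum_b\bar\lambda_b^2/m_b\lesssim B/m$. Moreover, $S/(\Lambda\hat s)\rightsquigarrow N(0,1)$.

(b) Suppose also that all $P_i$ equal $P$, and that for each $t$,
$$
e_t^w+B^{-1}\sum_{b\le T\wedge B}\|W_{t,b}-\Omega_t\|=o_P(1).
$$
Then $S/\Lambda=n^{-1}\sum_i\varphi(X_i)+o_P(n^{-1/2})$ and $n\hat s^2/\sigma^2\to_P1$.

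*Proof.* (a) Under $P_i$, the conditional mean of $\xi_b$ given $L_1$ is $\lambda_b[E\{q_1(V_1^{\mathsf d})\mid L_1\}-\theta]$. Therefore
$$
\bar P_b\xi_b^2\ge\lambda_b^2/M. \tag{8}
$$
The martingale law of large numbers gives $\tilde\theta-\theta=o_P(1)$. With (7) and the argument for (8), it also gives $\tilde\sigma^2\ge1/M-o_P(1)$. Boundedness of the fits gives $\tilde\sigma^2\lesssim1$.

For a constant $a$, put $b_a=B+\lceil aB^{1/3}\rceil$, which is below $B^+$ for large $n$. We have $\sum_{b\le T\wedge b_a}\lambda_b^2=O(B)$. Write $\hat\xi_b$ for the function squared in (2). Then
$$
\sum_{b\le T\wedge b_a}\mathbb P_b\hat\xi_b^2=\sum_{b\le T\wedge b_a}\bar P_b\xi_b^2+o_P(B). \tag{9}
$$
Indeed, replacing $\mathbb P_b$ by $\bar P_b$ removes a martingale with variance $O(B^3/m)=o(1)$. Replacing $\hat\xi_b$ by $\xi_b$ then costs $o_P(B)$ by (7).

On $\{T>b_a\}$, the left side of (9) is below $B\tilde\sigma^2$. By (8), the sum on the right is at least $aB/M$. For a large enough fixed $a$, this forces $\Pr(T>b_a)\to0$.

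Thus, with probability tending to one, the threshold (2) is reached and $\sum_b\lambda_b^2\lesssim B$. The overshoot is $O(B^{2/3})$, and the closing blocks satisfy
$$
\sum_{j\le J}\frac{m}{m_{T+j}}\bar\lambda_{T+j}^2\lesssim B^{2/3}\sum_jj^2\rho^{2j}\lesssim B^{2/3}.
$$
This proves the bound on $\sum_b\bar\lambda_b^2/m_b$. With (9), it shows that the conditional variance of $S$ is
$$
\sum_b\bar P_b\xi_b^2/m_b=(B/m)\{\tilde\sigma^2+o_P(1)\}. \tag{10}
$$
The event $\tilde\sigma^2\ge1/(2M)$ is decided before block 1. On it, the increments of $S/(\tilde\sigma\sqrt{B/m})$ are $O(B^{1/3}/\sqrt{mB})=o(1)$. The central limit theorem applies, and $\Lambda\hat s=\tilde\sigma\sqrt{B/m}$.

Each of the first $B$ blocks contributes $O(1)$ to (2), so $T\gtrsim B$ on the same event. Finally, $T\wedge B\le\Lambda\le B+\lceil\sqrt B\rceil B^{1/3}=B+o(B)$.

(b) Now $\tilde\sigma^2=\sigma^2+o_P(1)$ and $\sum_{b\le T\wedge B}P(\xi_b-\varphi)^2=o_P(B)$. Hence
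$$
\sum_{b\le T\wedge B}P\xi_b^2=(T\wedge B)\sigma^2+o_P(B).
$$
Comparison with (10) on $\{T\le B\}$ gives $(T\wedge B)/B\to_P1$, and so $\Lambda/B\to_P1$. By (10) again, all blocks after $T\wedge B$ contribute conditional variance $o_P(B/m)$ to $S$.

Since $mB/n\to1$, the martingale $mS-\sum_{i\le n}\varphi(X_i)$ has conditional variance $o_P(n)$. Both conclusions follow. ∎

## Appendix C Proof of Theorem 1

From (3),
$$
\Delta_{t,b}=(1-\hat\Gamma_{t,b}/M)\Delta_{t,b-1}+\lambda_b(1-\hat\Gamma_{t,b}),\qquad 0\le1-\hat\Gamma_{t,b}/M\le\rho. \tag{11}
$$
Since $\lambda_b$ is non-decreasing up to $T$, we get $\|\Delta_{t,b}\|_\infty+\|K_{t,b}\|_\infty\lesssim\bar\lambda_b$. In particular, $\|\Delta_{t,T+J}\|_\infty\lesssim\Lambda/n$.

Summing the last equation in (3) yields
$$
U_t:=\sum_bK_{t,b}\Gamma_{t,b}-\Lambda=\sum_bK_{t,b}(\Gamma_{t,b}-\hat\Gamma_{t,b})-\Delta_{t,T+J}.
$$
As $\sum_b\bar\lambda_b\lesssim\Lambda$,
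$$
\|U_t\|_\infty\lesssim\Lambda,\qquad \|U_t\|\lesssim\Lambda(e_t^\Gamma+1/n). \tag{12}
$$

Let $g_t(v)=E\{r_t(\hat q)\mid C_t=1,V_t=v\}$. This function is the same under every pooled law, as is $E\hat q_1(V_1^{\mathsf d})$. Consequently,
$$
\sum_b\bar P_bD(\lambda_b,W_b,\hat q)-\Lambda\bar P_0D(1,\hat\Omega,\hat q)=\sum_t\int U_t\hat\Omega_tg_t\,d\mu_{t,0}. \tag{13}
$$
We can write
$$
g_t=E\{R_{t+1}(\hat q_{t+1}-q_{t+1})(V_{t+1}^{\mathsf d})\mid C_t=1,V_t\}-(\hat q_t-q_t).
$$
Split each $\hat q_s-q_s$ into $\hat q_s-q_s^\dagger$ and $q_s^\dagger-q_s$. By Jensen's inequality and Lemma 1, $g_t$ is the sum of a function with $L_2$ norm $\lesssim e_t^q+e_{t+1}^q$ and one with $L_1$ norm $\lesssim\mathrm{Rem}_0$. Here $e^q_{\tau+1}=0$.

Pair these two functions with the $L_2$ and supremum bounds in (12), respectively. Then (13) and Lemma 1 give
$$
\Big|\sum_b\bar P_bD(\lambda_b,W_b,\hat q)-\Lambda\theta\Big|\lesssim\Lambda(\mathrm{Rem}+1/n).
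$$
Therefore
$$
\hat\theta-\theta=\frac{S+S'}\Lambda+O(\mathrm{Rem}+1/n), \tag{14}
$$
where $S'=\sum_b(\mathbb P_b-\bar P_b)\{D(\lambda_b,W_b,\hat q)-D(\lambda_b,W_b,q)\}$ is a martingale.

(i) All errors are bounded, so $\mathrm{Rem}=o_P(1)$. Both martingales have conditional variance $O(B^{7/6}/m)=o(1)$, and $\Lambda\ge1$.

(ii) The functions $q_t^\dagger-q_t$ are bounded and tend to zero in $L_1$ by Lemma 1. Hence $\|\hat q_t-q_t\|=o_P(1)$, and Lemma 2(a) applies. It gives $\hat s\asymp n^{-1/2}$ with probability tending to one. By (7), $S'$ has conditional variance $o_P(B/m)$, so $S'/\Lambda=o_P(n^{-1/2})$. Now (14) gives (4).

(iii) Here $\Gamma_{t,b}=1$. By (11),
$$
\sum_{b\le T\wedge B}\|K_{t,b}-1\|\lesssim\sum_{b\le T\wedge B}\|\hat\Gamma_{t,b}-1\|\le\Lambda e_t^\Gamma=o_P(B).
$$
Also $\|\hat\Omega_t-\Omega_t\|\lesssim\sum_se_s^w=o_P(1)$. Lemma 2(b) and (14) give (5). ∎

## Appendix D Proof of Theorem 2

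Replace $\alpha$ and $\beta$ by their minima with $p/2$. Their sum still exceeds $p/2$. Let $\ell_n$ denote a power of $\log n$ that may change between occurrences. There are $O(\log^2n)$ blocks.

We treat $W_b$, $q$ and $\Psi_b$ as vectors over $t=1,\dots,\tau$. Write $\langle f,f'\rangle=\sum_t\int f_tf_t'$, and $N(f)=\sum_t\int f_t\,dN_t$ for a vector of measures $N$.

**The pilot.** By the Azuma–Hoeffding inequality, all cell frequencies entering the histograms are within $m^{-1/3}$ of their $\bar P_0$ values, with probability tending to one. There are at most $\ell_n$ of them, and the pooled denominators are $\gtrsim\log^{-p}n$. Hölder continuity and backward induction in $t$ show that $\hat q_t$ and $\hat w_t$ are uniformly consistent.

**Contraction.** On a cell $Q$, let $\phi$ be a polynomial basis orthonormal for the uniform probability on $Q$. Then $|\phi|\lesssim1$, and $\Pi\mu$ has coefficient vector $|Q|^{-1}\int_Q\phi\,d\mu$.

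For $f\in\mathcal S_t$, let $|f|_\star$ be the largest Euclidean norm of its coefficient vectors. This norm is equivalent to $\|f\|_\infty$. The projection $\Pi$ is bounded in supremum norm, and Taylor's theorem gives $\|f-\Pi f\|_\infty\lesssim h^s\|f\|_{C^s}$ for $s\le p/2$.

Call block $b$ *regular* if, for all $t$ and $Q$:

- the matrix $|Q|^{-1}\mathbb P_b\{C_t1_Q(V_t)\phi\phi^\top\}$ has eigenvalues in $[1/(2M),2M]$;
- $\mathbb P_b\{R_t1_Q(V_t^{\mathsf d})\}\le2M|Q|$.

The pooled versions satisfy these bounds with $M$ in place of $2M$. The relevant martingales have bounded increments and conditional variances $\lesssim m_b|Q|$, where $m_b|Q|\gtrsim\log^3n$. By Freedman's inequality and a union bound, all blocks are regular with probability tending to one.

On a regular block, (6) gives, for a constant $c_1$,
$$
|W_{t,b+1}|_\star\le(1-\kappa^2)|W_{t,b}|_\star+c_1|W_{t-1,b}|_\star .
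$$
Put $|W|=\sum_t\eta^t|W_t|_\star$, with $\eta=\kappa^2/(2c_1)$, and now take $\rho=1-\kappa^2/2$. Then $|W_{b+1}|\le\rho|W_b|+O(\lambda_b)$. Thus
$$
\|W_b\|_\infty\lesssim\bar\lambda_b,\qquad \|W_{T+J+1}\|_\infty\lesssim1/n. \tag{15}
$$
For the analysis, set the weights to zero after the first irregular block. The modified procedure has predictable weights that always satisfy (15), and it agrees with the original with probability tending to one. Lemma 2(a) applies to it. The identities below hold on the event of agreement.

**Decomposition.** The measure $\bar P_b\Psi_b$ has density $\mathcal L_bW_b-\lambda_bu$. Here $u=(z_1,0,\dots,0)$ does not depend on $b$, and
$$
(\mathcal L_bW)_1=y_{1,b}W_1,\qquad (\mathcal L_bW)_t=y_{t,b}W_t-z_{t,b}W_{t-1}\quad(t\ge2).
$$
Let $\mathcal A_b=I-\kappa\Pi\mathcal L_b$ on $\prod_t\mathcal S_t$, and let $N_b=(\mathbb P_b-\bar P_b)\Psi_b$. The preceding argument shows that $\mathcal A_b$ contracts $|\cdot|$ by the factor $\rho$. Equation (6) becomes
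$$
W_{b+1}=\mathcal A_bW_b+\kappa\lambda_b\Pi u-\kappa\Pi N_b. \tag{16}
$$
Let $\tilde W_b$ solve (16) without its last term, starting from zero. Then
$$
W_b-\tilde W_b=-\kappa\sum_{c<b}\mathcal A_{b-1}\cdots\mathcal A_{c+1}\Pi N_c. \tag{17}
$$

Direct calculation gives $D(\lambda_b,W_b,0)-D(\lambda_b,W_b,q)=\Psi_b(q)$. Hence
$$
\Lambda(\hat\theta-\theta)=S+\sum_b\mathbb P_b\Psi_b(q).
$$
The contribution of $\Pi q$ telescopes by (6):
$$
\sum_b\mathbb P_b\Psi_b(\Pi q)=-\kappa^{-1}\langle W_{T+J+1},q\rangle=O(1/n).
$$
Put $q^\perp=q-\Pi q$, so $\|q^\perp\|_\infty\lesssim h^\alpha$. Using (17) and taking adjoints for $\langle\cdot,\cdot\rangle$, we obtain
$$
\Lambda(\hat\theta-\theta)=S+\Big\langle\sum_b(\mathcal L_b\tilde W_b-\lambda_bu),q^\perp\Big\rangle+\sum_cN_c(F_c)+O(1/n), \tag{18}
$$
where
$$
F_c=q^\perp-\kappa\sum_{b>c}\mathcal A_{c+1}^*\cdots\mathcal A_{b-1}^*\Pi\mathcal L_b^*q^\perp .
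$$

**The second term of (18).** Consider the recursion without projection,
$$
W_1^\circ=0,\qquad W_{b+1}^\circ=W_b^\circ-\kappa(\mathcal L_bW_b^\circ-\lambda_bu).
$$
It contracts in a weighted supremum norm, as above. Therefore
$$
\sum_b(\mathcal L_bW_b^\circ-\lambda_bu)=-\kappa^{-1}W_{T+J+1}^\circ=O(1/n). \tag{19}
$$

On expanding the recursion, $W_{t,b}^\circ$ is a sum of at most $b^\tau$ products. Each has one factor $\lambda_c$ and at most $b$ factors of the forms $\kappa z_{s,c'}$ and $1-\kappa y_{s,c'}$. These functions take values in $[0,1]$ and have bounded $C^\beta$ norms. By Leibniz's rule, a product of at most $b$ of them has $C^\beta$ norm $\lesssim b^{\lceil\beta\rceil}$. Thus $\|W_b^\circ\|_{C^\beta}\le\ell_n$ and $\|W_b^\circ-\Pi W_b^\circ\|_\infty\le\ell_nh^\beta$.

Next,
$$
\tilde W_{b+1}-\Pi W_{b+1}^\circ=\mathcal A_b(\tilde W_b-\Pi W_b^\circ)+\kappa\Pi\mathcal L_b(W_b^\circ-\Pi W_b^\circ).
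$$
Contraction gives $\|\tilde W_b-W_b^\circ\|_\infty\le\ell_nh^\beta$. With (19), the second term of (18) is $O(\ell_nh^{\alpha+\beta}+1/n)$.

**The third term of (18).** The function $F_c$ depends on later practice, which may react to $N_c$. We therefore take a supremum over all possible later practice.

Fix a length $k\le B^++J$. Let $\mathcal Y_k$ be the set of sequences of $k$ collections $(y_t,z_t)_{t\le\tau}$ obeying the bounds in Assumption 4, with the supremum metric. Its entropy is $\lesssim kx^{-p/\beta}$. The formula for $F_c$ defines a non-random function $F(\mathbf y)$ for each $\mathbf y\in\mathcal Y_k$.

The adjoint of $\mathcal L_b$ is
$$
(\mathcal L_b^*f)_t(v)=y_{t,b}(v)f_t(v)-\int z_{t+1,b}(v,v')f_{t+1}(v,v')\,dv',
$$
where the integral is absent for $t=\tau$. Hence $\mathcal A_b^*=I-\kappa\Pi\mathcal L_b^*$ is triangular, with the same diagonal as $\mathcal A_b$ and bounded off-diagonal terms. It is a uniform contraction in $\sum_t\eta_1^{-t}|f_t|_\star$ for a small fixed $\eta_1>0$. It is also Lipschitz in the densities. Summing geometric series gives
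$$
\|F(\mathbf y)\|_\infty\lesssim h^\alpha,\qquad \|F(\mathbf y)-F(\mathbf y')\|_\infty\lesssim h^\alpha\|\mathbf y-\mathbf y'\|_\infty .
$$

Condition on the past at the start of block $c$. Then $N_c\{F(\mathbf y)-F(\mathbf y')\}$ averages $m_c$ martingale differences, each $\lesssim\bar\lambda_ch^\alpha\|\mathbf y-\mathbf y'\|_\infty$ in absolute value. Azuma–Hoeffding supplies the sub-Gaussian increments needed for chaining. With $x_0=n^{-\beta/p}$,
$$
E\sup_{\mathbf y\in\mathcal Y_k}|N_c\{F(\mathbf y)\}|\le\ell_nh^\alpha\Big\{x_0+n^{-1/2}+n^{-1/2}\int_{x_0}^1x^{-p/(2\beta)}dx\Big\}\le\ell_nh^\alpha n^{-\beta/p},
$$
where we used $\beta\le p/2$. Summing over $c$ and $k$ changes only $\ell_n$.

**Conclusion.** We have shown that
$$
\hat\theta-\theta=S/\Lambda+O_P(\ell_nn^{-(\alpha+\beta)/p})=S/\Lambda+o_P(n^{-1/2}).
$$
Lemma 2(a) gives (4).

For i.i.d. data, $\mathcal L_b=\mathcal L$, $\mathcal A_b=\mathcal A$ and $\mathcal L\Omega=u$. Moreover, $\Omega_t=\prod_{s\le t}z_s/y_s$ has bounded $C^\beta$ norm. For $b\le T\wedge B$, (16) gives
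$$
W_{b+1}-\Pi\Omega=\mathcal A(W_b-\Pi\Omega)+\kappa\Pi\mathcal L(\Omega-\Pi\Omega)-\kappa\Pi N_b .
$$
Freedman's inequality gives $\max_{b\le T\wedge B}|\Pi N_b|=o_P(1)$. Hence $\|W_b-\Omega\|_\infty\lesssim\rho^b+o_P(1)$ uniformly over these blocks. Lemma 2(b) gives (5). ∎

## Appendix E Proofs of the propositions

**Proposition 1(i).** Take one visit and no treatment. Let $\psi\ne0$ be smooth, compactly supported in the open unit cube, and orthogonal to affine functions. Let $\psi_Q$ be its copies on cells of side $h$. For independent uniform signs $\omega_Q$ and a small $c>0$, take
$$
z=1+ch^\beta\sum_Q\omega_Q\psi_Q,\qquad y=\tfrac12,\qquad q=\frac{1+2l_1}4\pm ch^\alpha\sum_Q\omega_Q\psi_Q .
$$
Here $z$ is the covariate density and $y/z$ is the retention probability. These laws satisfy the assumptions, and $\theta=1/2\pm c^2h^{\alpha+\beta}\int\psi^2$.

Every cell has probability $h^p$. Within a cell, the likelihood ratio to the unperturbed law is $1+\omega_Q(h^\beta f_1\pm h^\alpha f_2)$, with $|f_1|,|f_2|\le1/4$.

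Average over $\omega_Q$ the likelihood of $k$ observations in that cell. The two averages are at least $2^{-k}$, and they coincide if $k\le1$. They differ only in monomials containing both an $f_1$ and an $f_2$, hence by at most $2\cdot3^kh^{\alpha+\beta}$.

Condition on the cell memberships and sum over cells. When $nh^p\le1$, the squared Hellinger distance between the two mixtures is $\lesssim n^2h^{p+2\alpha+2\beta}$. Taking $h$ to be a small multiple of $n^{-2/(p+2\alpha+2\beta)}$ makes it small. Le Cam's method gives the lower bound $n^{-2(\alpha+\beta)/(p+2\alpha+2\beta)}$, which is of larger order than $n^{-1/2}$. ∎

**Proposition 1(ii).** Take $\tau=2$, binary treatments and $\mathsf d(a)=1-a$ at both visits. There are no covariates, censoring or earlier events, and $Z_3=A_2$.

In the first design, $A_1$ and $A_2$ are independent Bernoulli variables with means $1/2$ and $1/4$. Then $\theta=3/4$.

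In the second, a fresh hidden fair coin in $\mathcal F_{i-1}$ sets $P_i(A_1=1)$ to $1/4$ or $3/4$, and
$$
P_i(A_2=1\mid A_1=a)=\frac1{8P_i(A_1=a)}.
$$
Every patient has $\theta=1-\frac34\cdot\frac12-\frac14\cdot\frac16=\frac7{12}$. The observed samples have the same law in the two designs. ∎

**Proposition 1(iii).** Use the covariate and outcome laws of Section 4. Retain the first half with probability $1/2$, and the second with probability $1/4$ or $3/4$. The pooled probability is $\pi\in\{3/8,5/8\}$, and
$$
\varphi_\pi=q-\theta+C(Z-q)/\pi,\qquad \sigma_\pi^2=\operatorname{Var}(q)+E\{q(1-q)\}/\pi .
$$
Suppose (5) holds under both schedules. Now choose the schedule according to the sign of $G_n=n^{-1/2}\sum_{i\le n/2}C_i\{Z_i-q(L_i)\}$.

The resulting law is bounded above by the sum of the two non-adaptive laws. Hence $(\hat\theta-\theta)/\hat s$ still equals $n^{-1/2}\sum_i\varphi_\pi(X_i)/\sigma_\pi+o_P(1)$, now with random $\pi$.

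This linear statistic has bounded second moment. Its second-half terms have conditional mean zero, and $G_n$ is asymptotically independent of the normalized first-half sum of $q-\theta$. Its mean therefore tends to a non-zero multiple of the difference between the two values of $1/(\pi\sigma_\pi)$. These values differ, because $\pi^2\sigma_\pi^2$ is strictly increasing. Thus (4) fails. ∎

**Proposition 2.** Let the outcome learner return $q$. Estimate $\operatorname{sign}(S_Q)$ by the sign of the sum of $\psi_Q(L_i)(1/2-C_i)$ over training patients with $i>n/2$.

Given the first half, these terms are independent. Their mean has the sign of $S_Q$ and magnitude $\gtrsim h^{p+\beta}$. Since $nh^{2p+2\beta}\gtrsim n^{1/4}$, Hoeffding's inequality shows that all signs are recovered in all folds with probability tending to one. On that event $\hat w=w$, and
$$
\hat\theta_{\rm cf}-\theta=\frac1n\sum_i\big[q(L_i)-\theta+w(L_i)C_i\{Z_i-q(L_i)\}\big]=\frac{h^\beta}n\sum_Q|S_Q|+O_P(n^{-1/2}).
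$$
The omitted terms form an average of bounded martingale differences.

We have $ES_Q^2\asymp nh^p$ and $ES_Q^4\lesssim(nh^p)^2$, so Hölder's inequality gives $E|S_Q|\gtrsim\sqrt{nh^p}$. Changing one observation changes $\sum_Q|S_Q|$ by at most 2. Its variance is therefore $O(n)$, by the Efron–Stein inequality.

With probability tending to one, $\sqrt n(\hat\theta_{\rm cf}-\theta)\gtrsim h^{\beta-p/2}$, which diverges. ∎
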